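# Identifying linear drift and diffusion from temporal marginals: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear stochastic differential equation (SDE) with additive noise is specified by a drift matrix and a diffusion matrix. Guan et al. asked which initial distributions guarantee that the temporal marginals determine both. The characterization in their October 2024 preprint is false as stated. Their 2026 journal article corrects it to a condition on cumulants, assuming a moment generating function. We give a half-page proof of the corrected characterization, in a form that needs only finite second moments. The proof describes each marginal by its second moment matrix and by one function that the noise does not affect. One direction is then a derivative at time zero, and the other is an explicit family of SDEs. We deduce the journal theorem in full. We also deduce the 2024 statement for bounded and for discrete initial distributions.

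## 1 Introduction

This note gives an elementary proof of the main theorem of Guan, Janssen, Rahmani, Warren, Zhang, Robeva and Schiebinger [GJR+24, GJR+26]. A population evolves by $dX_t=AX_t\,dt+G\,dW_t$, and only its distribution at each time is observed. The theorem says that these observations determine $A$ and $GG^T$, whatever their values, exactly when the initial distribution lacks a certain linear symmetry.

### 1.1 Background and related work

**The identifiability theorem.** Theorem 1 of [GJR+24] assumes that $X_0$ has all moments finite. It asserts that identifiability is guaranteed if and only if $X_0$ is not *auto-rotationally invariant*, that is, no $B\neq0$ satisfies $e^{\theta B}X_0\sim X_0$ for all $\theta\ge0$. The "if" direction is false in every dimension (Section 3), so this statement cannot be proved verbatim.

The correction is due to the same authors [GJR+26, Section 3.2]. They call $X_0$ *weakly auto-rotationally invariant* if some group $e^{\theta B}$ with $B\ne0$ preserves all its cumulants of order $n\neq2$. Their theorem states that, if $X_0$ has a moment generating function, identifiability is guaranteed if and only if $X_0$ is not weakly auto-rotationally invariant. This is the closest earlier work, and the idea of exempting the second order comes from it.

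**Other settings.** Wang et al. [WGH+23] identify linear SDEs from the law of their trajectories. Identification from marginals is studied for gradient drifts in [GJL+26], for nonlinear drifts with known diffusion in [NM26], and for nonlinear SDEs with generic initial densities in [YL26].

### 1.2 Contributions

1. In Section 4.1 we prove the characterization for every initial distribution with finite second moments. Two choices keep the proof short.

   (a) A single function, the characteristic function divided by a Gaussian one, replaces the infinite sequence of cumulant tensors.

   (b) The uncentered second moment replaces the covariance, which reduces the degenerate case to one line.

2. In Section 4.2 we deduce the theorem of [GJR+26] and the "only if" direction of [GJR+24]. We also obtain the "if" direction of [GJR+24] for a class containing all bounded and all discrete distributions.

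The argument in [GJR+24] uses the weak Fokker–Planck equation, a uniqueness theorem for it, a description of stationary laws, and three appendix lemmas. The proof below uses the explicit solution of the SDE, uniqueness of characteristic functions, and the chain rule.

The definitions and theorem statement of [GJR+26] were available when this note was written, but the text of its proof was not. The comparison with that version therefore concerns the hypotheses and the objects used, and individual steps below may have counterparts there.

## 2 Mathematical setup

Let $d\geq1$, and consider

$$dX_t=AX_t\,dt+G\,dW_t,\qquad X_0\sim p_0, \tag{1}$$

where $A\in\mathbb R^{d\times d}$, $G\in\mathbb R^{d\times m}$, and $W$ is an $m$-dimensional Brownian motion independent of $X_0$. The number $m$ is unrestricted, so the diffusion $H=GG^T$ can be any positive semidefinite matrix. The solution is

$$X_t=e^{tA}X_0+Z_t,\qquad Z_t=\int_0^te^{(t-s)A}G\,dW_s\sim\mathcal N(0,Q_t),\qquad Q_t=\int_0^te^{sA}He^{sA^T}ds, \tag{2}$$

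with $Z_t$ independent of $X_0$. Let $p_t$ be the law of $X_t$.

We call $p_0$ *identifying* if distinct pairs $(A,H)$, both started from $p_0$, never produce the same marginals $(p_t)_{t\ge0}$. This is the guarantee of identifiability considered in [GJR+24, GJR+26].

Throughout, $u,v,w$ are row vectors, while random vectors and gradients are columns.

## 3 Examples of non-identifiability

Two known examples show why the 2024 statement and its proof need correction.

**Pair 1: One Gaussian coordinate [GJR+26].** Let $X_0$ have independent coordinates, the first standard normal and the others uniform on $\{-1,1\}$. For $c=1,2$, consider

$$dX^{(1)}_t=-cX^{(1)}_t\,dt+\sqrt{2c}\,dW_t,\qquad dX^{(j)}_t=0\quad(j\ge2).$$

Both systems have $p_t=p_0$ for all $t$, so $p_0$ is not identifying.

However, $X_0$ has all moments finite and is not auto-rotationally invariant. Indeed, suppose $e^{\theta B}X_0\sim X_0$ for all $\theta\geq0$. Since $\mathbb E[X_0X_0^T]=I$, each $e^{\theta B}$ is orthogonal. It therefore permutes the points of the support nearest the origin, namely $(0,\pm1,\dots,\pm1)^T$, and by continuity in $\theta$ it fixes them. These points span $e_1^\perp$, so $e^{\theta B}e_1=\pm e_1$, and continuity selects the plus sign. Thus $B=0$. This refutes Theorem 1 of [GJR+24] for every $d\ge1$.

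**Pair 2: An indefinite difference of diffusions [YL26, Section 3.2].** Let

$$p_0=0.3\,\mathcal N(0,\operatorname{diag}(1,2))+0.7\,\mathcal N(0,\operatorname{diag}(2,3)),\qquad A_c=\begin{bmatrix}0&c\\-c&0\end{bmatrix},\qquad H_c=\begin{bmatrix}3&-c\\-c&3\end{bmatrix}.$$

The choices $c=1,2$ give the same marginals, as we check in Appendix A.1.

The proof in [GJR+24] treats the difference of two diffusions as the diffusion of a third SDE, and infers that $p_0$ is Gaussian if this difference is nonzero. That inference fails in Pair 1 for $d\ge2$, where the difference is singular. It also fails in Pair 2, where the difference is indefinite.

## 4 System identification from temporal marginals

The symmetry that matters is one that holds up to centered Gaussian noise. We first remove such noise from the characteristic function.

**Definition 1.** *For a random vector $X$ with $\mathbb E|X|^2<\infty$, define its second moment and its reduced characteristic function by*

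$$M_X=\mathbb E[XX^T],\qquad \psi_X(v)=e^{vM_Xv^T/2}\;\mathbb E\,e^{ivX}. \tag{3}$$

The function $\psi_X$ is $C^1$ because $\mathbb E|X|<\infty$. The pair $(M_X,\psi_X)$ determines the characteristic function, and hence the law of $X$. Division by a Gaussian characteristic function is a classical device, familiar from Gram–Charlier expansions.

**Definition 2.** *We say that $X$ is auto-rotationally invariant modulo Gaussians if some real matrix $B\ne0$ satisfies*

$$\psi_X(ve^{\theta B})=\psi_X(v)\qquad\text{for all } v \text{ and all }\theta\in\mathbb R. \tag{4}$$

When $X$ has a moment generating function, this is exactly the weak auto-rotational invariance of [GJR+26] (Proposition 1).

### 4.1 SDE parameter identifiability

**Theorem 1.** *Let $X_0\sim p_0$ have finite second moments. Then $p_0$ is identifying if and only if $X_0$ is not auto-rotationally invariant modulo Gaussians.*

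*Proof.* Write $(M,\psi)$ for the pair (3) of $X_0$, and $(M_t,\psi_t)$ for that of $X_t$. In (2), adding $Z_t$ increases the second moment by $Q_t$ and multiplies the characteristic function by $e^{-vQ_tv^T/2}$. These effects cancel in (3). So $\psi_t$ is the reduced characteristic function of $e^{tA}X_0$, while $M_t=e^{tA}Me^{tA^T}+Q_t$. Therefore

$$\psi_t(v)=\psi(ve^{tA}),\qquad \frac{d}{dt}M_t=e^{tA}\,(AM+MA^T+H)\,e^{tA^T}. \tag{5}$$

*A symmetry prevents identification.* Suppose that $\psi$ satisfies (4) with $B\ne0$. If $M$ is singular, then $uX_0=0$ almost surely for some $u\ne0$, so the pairs $(0,0)$ and $(u^Tu,0)$ both give $X_t=X_0$. Otherwise $M\succ0$, and we set

$$A_\varepsilon=-I+\varepsilon B,\qquad H_\varepsilon=-(A_\varepsilon M+MA_\varepsilon^T).$$

Since $H_0=2M\succ0$, the symmetric matrix $H_\varepsilon$ is positive definite for all small $\varepsilon$. By (5) and (4), the pair $(A_\varepsilon,H_\varepsilon)$ gives

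$$M_t=M,\qquad \psi_t(v)=\psi(e^{-t}v\,e^{t\varepsilon B})=\psi(e^{-t}v).$$

Neither expression depends on $\varepsilon$, so these distinct pairs have the same marginals.

*Without a symmetry, the parameters are determined.* Suppose that only $B=0$ satisfies (4) for $\psi$, and let $(A,H)$ and $(\tilde A,\tilde H)$ give the same marginals. Put $B=A-\tilde A$. Comparing the derivatives of $\psi_t$ and $M_t$ at $t=0$ in (5) gives

$$wB\,\nabla\psi(w)=0\quad\text{for all }w,\qquad\qquad \tilde H-H=BM+MB^T.$$

At $w=ve^{\theta B}$, the first identity reads $\frac{d}{d\theta}\psi(ve^{\theta B})=0$. Hence $B$ satisfies (4), so $B=0$. The second identity then gives $\tilde H=H$. ∎

Subtracting the two evolutions follows [GJR+24], as does the use of a drift that annihilates a degenerate $X_0$. The pair $(-I,2M)$ is the usual variance-preserving Ornstein–Uhlenbeck flow, with $M$ in place of the covariance.

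**Remark 1.** The construction can fail if the covariance $\Sigma$ is used instead of $M$. Take $X_0=(1,Z)^T$ with $Z$ standard normal, which lies in no proper linear subspace. Here $\psi(v)=e^{iv_1+v_1^2/2}$, so $B=e_1e_2^T$ satisfies (4). The matrix $2\Sigma-\varepsilon(B\Sigma+\Sigma B^T)$ has determinant $-\varepsilon^2$, so it is not a diffusion for any $\varepsilon\neq0$. In contrast, $M=I$, and the proof above applies directly.

### 4.2 Recovering the earlier formulations

Write $\kappa_n(Y)$ for the $n$th cumulant of a real random variable $Y$. The criteria of [GJR+24] and [GJR+26] ask, respectively, whether some $B\neq0$ satisfies

$$e^{\theta B}X\sim X\qquad\text{for all }\theta\in\mathbb R, \tag{6}$$

$$\kappa_n(ve^{\theta B}X)=\kappa_n(vX)\qquad\text{for all }v,\ \theta\in\mathbb R,\ n\ne2. \tag{7}$$

Restricting (6) to $\theta\ge0$ makes no difference, since one can apply $e^{-\theta B}$ to both sides.

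**Proposition 1.** *Let $X$ have finite second moments, and fix a matrix $B$.*

*a. If all moments of $X$ are finite, then (4) implies (7). If the moment generating function of $X$ is finite near the origin, then (4) and (7) are equivalent.*

*b. Condition (6) implies (4). The two are equivalent if no projection $vX$ has a nondegenerate Gaussian convolution factor. In particular, they are equivalent if $X$ is bounded or has an atom.*

*Proof.* Condition (4) says that $\psi_X(sv)=\psi_X(sw)$ for all real $s$ whenever $w=ve^{\theta B}$. Fix such $v$ and $w$.

For *a*, put $\kappa_n=\kappa_n(vX)$. Since $vM_Xv^T=\kappa_1^2+\kappa_2$, the Taylor series of $\log\psi_X(sv)$ at $s=0$ is

$$i\kappa_1s+\tfrac12\kappa_1^2s^2+\sum_{n\ge3}\kappa_n\frac{(is)^n}{n!}.$$

Thus $vX$ and $wX$ have the same cumulants of every order $n\ne2$ exactly when $\psi_X(sv)$ and $\psi_X(sw)$ have the same Taylor series at $0$. If the moment generating function is finite near the origin, both functions of $s$ extend holomorphically to a strip around $\mathbb R$. Equal Taylor series then force equal functions.

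For *b*, the first claim follows from $\psi_{e^{\theta B}X}(v)=\psi_X(ve^{\theta B})$. Conversely, assume (4), and put $\delta=\mathbb E(vX)^2-\mathbb E(wX)^2$. Then

$$\mathbb E\,e^{isvX}=e^{-\delta s^2/2}\,\mathbb E\,e^{iswX}\qquad\text{for all }s\in\mathbb R.$$

If $\delta\ne0$, one of $vX$ and $wX$ has the convolution factor $\mathcal N(0,|\delta|)$, contrary to the hypothesis. So $\delta=0$, and taking $s=1$ shows that $X$ and $e^{\theta B}X$ have the same characteristic function. Finally, a law with a nondegenerate Gaussian factor is unbounded and atomless, whereas boundedness and the presence of an atom both pass from $X$ to $vX$. ∎

Theorem 1 and part *a* give the theorem of [GJR+26] in full. Theorem 1 and part *b* give the "only if" direction of [GJR+24, Theorem 1] with no extra assumption. They also give its "if" direction for all bounded distributions and all discrete distributions with finite second moments. This includes the finitely supported initial distributions used in the experiments of [GJR+24].

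## 5 Conclusions

Both directions of the identifiability theorem follow from the two formulas in (5). The reduced characteristic function responds only to the drift, and it determines the drift unless it has a continuous linear symmetry. The second moment then determines the diffusion.

Theorem 1 covers every initial distribution allowed in either version of the original result. Under the 2024 hypothesis of finite moments of all orders, neither earlier criterion is exact: Pair 1 rules out (6), and Appendix A.2 rules out (7). We have not treated initial distributions with infinite second moments, or observation at only finitely many times.

## A Appendix

The proofs in Section 4 do not use this appendix.

### A.1 Revisiting Pair 2

For the initial distribution of Pair 2,

$$M=\operatorname{diag}(1.7,\,2.7),\qquad \psi(v)=0.3\,e^{0.35|v|^2}+0.7\,e^{-0.15|v|^2},\qquad A_cM+MA_c^T+H_c=3I.$$

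Since $e^{tA_c}$ is a rotation, (5) gives $\psi_t=\psi$ and $M_t=M+3tI$ for both values of $c$. The marginals therefore agree.

### A.2 Finite moments do not suffice for the cumulant criterion

We construct an identifying distribution on $\mathbb R^2$ that has all moments finite and satisfies (7) with $B\neq0$. The construction uses the classical moment indeterminacy of the lognormal distribution [Hey63].

Let $g$ be the standard normal density, and let $(Y,\Theta)$ have density

$$\frac{g(y)}{2\pi}\bigl(1+\sin(2\pi y)\cos\vartheta\bigr)\qquad\text{on }\mathbb R\times[0,2\pi).$$

Put $X=e^Y(\cos\Theta,\sin\Theta)^T$. For every integer $k\ge0$,

$$\int_{\mathbb R} e^{ky}\sin(2\pi y)\,g(y)\,dy=\operatorname{Im}\,e^{(k+2\pi i)^2/2}=0.$$

So $X$ has the same moments as the rotation-invariant vector obtained by deleting the term $\sin(2\pi y)\cos\vartheta$ from the density. In particular, (7) holds for every skew-symmetric $B$, and

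$$M_X=\tfrac12e^2I,\qquad \kappa_4(vX)=\bigl(\tfrac38e^8-\tfrac34e^4\bigr)|v|^4.$$

Suppose that (4) held for some $B\ne0$. By Proposition 1a, the matrices $e^{\theta B}$ would preserve the fourth cumulant, and hence $|v|$. They would therefore run through all rotations of the plane. These rotations would preserve both $M_X$ and $\psi_X$, and hence the law of $X$. But $\mathbb E[\sin(2\pi Y)\cos\Theta]$ is positive and changes sign under rotation by $\pi$, a contradiction. By Theorem 1, the law of $X$ is identifying.

This does not conflict with [GJR+26], because $X$ has no moment generating function.
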